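# Probe-weighted averaging: optimal one-shot aggregation of high-dimensional estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted average estimator (WAVE) of Lu, Ma, Li and Hou combines local estimates of a sparse parameter using the best diagonal weights. We propose an estimator in which each agent also sends $k$ random vectors drawn from its estimated error distribution, from which the server selects matrix weights. It keeps the $O(p)$ communication cost, sparsity and asymptotic normality of WAVE. Its mean squared error is asymptotically no larger, and can be smaller by an arbitrarily large factor. We also determine the best possible risk in the Gaussian linear model with $s$ coefficients, any number of agents, and independent well-conditioned covariances with arbitrary laws. Over all one-shot protocols sending $B$ bits besides the local estimates, the optimal risk equals a distortion–rate function up to a factor $1+O((s/B)^{1/4})$. The new estimator attains this risk when $k$ is large compared with $1+B/s$, although its messages do not depend on those laws.

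**Keywords:** distributed learning; inverse-variance weighting; communication cost; oracle inequality; rate–distortion theory

## 1. Introduction

In distributed learning, $K$ agents hold $n$ observations each, and a server estimates a parameter common to all $N=Kn$ observations. The agents often differ in design and noise level. Accuracy then depends on how much the server can learn about the precision of each local estimate.

Multiple-shot methods, such as that of Jordan et al. (2019), refine an estimate over several exchanges. One-shot methods allow one message per agent. Among the latter, Lee et al. (2017) and Battey et al. (2018) average debiased lasso estimates, and Dobriban and Sheng (2021) compute the efficiency lost by scalar weights. Chen and Xie (2014), Zhu et al. (2021) and Gu and Chen (2022) use full inverse covariance matrices as weights. This weighted least-square estimate (WLSE) is efficient, but its cost is quadratic in the number of coefficients. Funk et al. (2021) quantize covariance matrices for particular fusion rules.

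Lu et al. (2022) send only the diagonals of the covariance matrices. Their Theorem 3.2 gives WAVE a mean squared error (MSE) of order $O(p/N)$, sparsity and a normal limit, for $K=o(N^{1/3})$ and $p=O(n^\nu)$ with $\nu<1$. Their weights are optimal among diagonal weights. Lower bounds for arbitrary protocols, such as those of Zhang et al. (2013), Braverman et al. (2016) and Barnes et al. (2020), identify rates up to constant factors. They do not distinguish WAVE from WLSE.

This leaves a question: what is the smallest MSE, including its constant, that a given message length allows, and what should the agents send to attain it?

We show that they should send *probes*, that is, random vectors with the covariance of their own estimation error. There are two results.

**(a)** The probe-weighted average estimator (PAVE) has the three properties of WAVE, and its MSE satisfies an oracle inequality with leading constant one. It competes with WAVE and with an exponentially large dictionary of matrix weights (Theorem 3.2).

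**(b)** In the Gaussian linear model, every one-shot protocol is nearly matched by a weighted average whose weights do not use the responses. This includes nonlinear protocols, and holds for every $K$ and arbitrary independent laws of well-conditioned covariances (Theorem 3.3). Consequently PAVE competes with all protocols (Corollary 3.1).

Methodologically, one form of message thus serves for every kind of heterogeneity. Theoretically, optimality among diagonal weights is replaced by optimality among all protocols. The main difficulty is (b), and we know of no earlier result of this kind.

Several tools are borrowed. The selection step combines randomized trace estimation (Girard, 1989) with complexity penalties (Barron et al., 1999). Random measurements play a similar universal role in Jalal et al. (2021). The lower bound uses the van Trees argument (Gill and Levit, 1995), the pinning device of Montanari (2008) and Raghavendra and Tan (2012), and a conditional version of the Stein kernel computation of Nourdin et al. (2014) and Ledoux et al. (2015, Proposition 2.4). The Fisher information of a Gaussian covariance mixture lies between $(\mathbb E\Sigma)^{-1}$ and $\mathbb E\Sigma^{-1}$ (Eskenazis and Gavalakis, 2023). Our argument shows that a little conditioning brings it close to the corresponding conditional lower bound.

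We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. We put $\|Z\|_{L^2}=(\mathbb E\|Z\|_F^2)^{1/2}$. Mutual information $\mathrm I(\cdot\,;\cdot)$ is in bits. Constants $c,C>0$ depend only on the bounds $\kappa$ and $C_0$ introduced below.

Section 2 develops the method and Section 3 states the theory. Section 4 works out two examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodologies

The samples of different agents are independent. Agent $j$ holds $n$ independent copies of $(X,Y)\sim P_j$ with $X\in\mathbb R^p$. For a convex loss $\mathcal L(y,z)$, the common parameter satisfies
$$\mathbb E_j\{X\mathcal L'(Y,X^\top\beta_\star)\}=0,\qquad j=1,\dots,K,$$
where primes denote derivatives in $z$. Let $\mathcal A$ be the support of $\beta_\star$ and $s=|\mathcal A|\ge1$. Put
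$$\zeta(\beta)=X^{\mathcal A}\mathcal L'(Y,X^\top\beta),\qquad \Phi_j=\mathbb E_j\{X^{\mathcal A}(X^{\mathcal A})^\top\mathcal L''(Y,X^\top\beta_\star)\},$$
$$\Psi_j=\mathbb E_j\{\zeta(\beta_\star)\zeta(\beta_\star)^\top\},\qquad \Sigma_j=\Phi_j^{-1}\Psi_j\Phi_j^{-1}.$$
We assume known bounds on the eigenvalues of the $\Sigma_j$. After rescaling, these matrices lie in the set $\mathcal S$ of symmetric $s\times s$ matrices $S$ with $I\preceq S\preceq\kappa I$.

Working covariances $\mathbf S=(S_1,\dots,S_K)\in\mathcal S^K$ define weights, a covariance and a risk:
$$\Omega_j(\mathbf S)=\Big(\sum_lS_l^{-1}\Big)^{-1}S_j^{-1},\qquad G(\mathbf S)=\sum_j\Omega_j(\mathbf S)\Sigma_j\Omega_j(\mathbf S)^\top,\qquad r(\mathbf S)=\operatorname{tr}G(\mathbf S).$$
WLSE corresponds to $\boldsymbol\Sigma=(\Sigma_j)_j$, and WAVE to $\boldsymbol\Lambda=(\operatorname{diag}\Sigma_j)_j$. The limiting covariance in Theorem 3.2(3) of Lu et al. is exactly $G(\boldsymbol\Lambda)/n$.

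The following form of the Gauss–Markov theorem gives the best weights under partial knowledge.

**Proposition 2.1.** *Let the $\Sigma_j\in\mathcal S$ be random, let $\mathcal G$ be a $\sigma$-field, and put $S_j=\mathbb E(\Sigma_j\mid\mathcal G)$. All $\mathcal G$-measurable matrices with $\sum_j\Omega_j=I$ satisfy*
$$\mathbb E\Big(\sum_j\Omega_j\Sigma_j\Omega_j^\top\Bigm|\mathcal G\Big)\succeq\Big(\sum_jS_j^{-1}\Big)^{-1},$$
*with equality for $\Omega_j=\Omega_j(\mathbf S)$.*

The server does not need to reconstruct the $\Sigma_j$. It only needs to compare the risks of candidate weights. If $v\sim N(0,\Sigma_j)$, then $\|\Omega v\|^2$ is unbiased for $\operatorname{tr}(\Omega\Sigma_j\Omega^\top)$ for every $\Omega$, so the same probes can assess all candidates.

A *dictionary* is a countable set $\mathcal D\subset\mathcal S^K$ with lengths $\ell(\mathbf S)\ge0$ such that $\sum_{\mathcal D}2^{-\ell(\mathbf S)}\le1$. The server fixes one in advance for each possible support. The agents need not know it.

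**Algorithm 1 (PAVE with $k$ probes).**

1. From its first $n_0$ observations, agent $j$ computes a pilot estimate $\breve\beta_j$ with support $\mathcal A_j$. It also computes estimates $\widehat\Phi_j$ and $\widehat\Sigma_j$ on $\mathcal A_j$, clipping the eigenvalues of $\widehat\Sigma_j$ to $[1,\kappa]$.
2. From the remaining observations it computes, on $\mathcal A_j$,
$$\widehat\beta_j=\breve\beta_j-\widehat\Phi_j^{-1}\frac1{n-n_0}\sum_{i>n_0}X_i^{\mathcal A_j}\mathcal L'(Y_i,X_i^\top\breve\beta_j).$$
It sends this sparse vector, $\operatorname{diag}\widehat\Sigma_j$, and independent probes $v_{j0},\dots,v_{jk}\sim N(0,\widehat\Sigma_j)$.
3. The server adds $\widehat{\boldsymbol\Lambda}=(\operatorname{diag}\widehat\Sigma_j)_j$ to the dictionary with length zero. It chooses $\widehat{\mathbf S}$ to minimize
$$\frac1k\sum_{j=1}^K\sum_{i=1}^k\|\Omega_j(\mathbf S)v_{ji}\|^2+2\kappa^3\sqrt{\frac{s\,\ell(\mathbf S)}{K^3k}}.\tag{1}$$
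4. The output $\widehat\beta_{\rm PAVE}$ is $\sum_j\Omega_j(\widehat{\mathbf S})\widehat\beta_j$, extended by zeros and projected onto the centered ball of radius $n$.

The minimum in (1) exists, because only finitely many candidates have length below a given bound. If the supports disagree or some $\widehat\Phi_j$ is singular, any output in the ball is allowed. The probe $v_{j0}$ is reserved for standard errors.

***Comparison with WAVE and WLSE.*** Besides its local estimate, an agent sends $(k+2)s$ numbers. This is $O(p)$ for fixed $k$, and is no longer than the second vector of WAVE when $k+2\le p/s$. WLSE needs $s(s+1)/2$ numbers. Lu et al. argue that WAVE and WLSE have equal MSE. This holds when the $\Sigma_j$ are diagonal or proportional, but Example 1 shows that it fails in general.

## 3. Theoretical analysis

Limits are taken as $n\to\infty$, and $p,s,K,k$ may vary with $n$. We use the following conditions, uniformly in $j$.

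**(C1)** $\Sigma_j\in\mathcal S$ and $C_0^{-1}I\preceq\Phi_j\preceq C_0I$. For unit vectors $a$, and $\beta$ supported on $\mathcal A$ with $t=\|\beta-\beta_\star\|\le C_0^{-1}$,
$$\mathbb E_j|a^\top\zeta(\beta)|^3\le C_0,\qquad \mathbb E_j|a^\top\{\zeta(\beta)-\zeta(\beta_\star)\}|^2\le C_0t^2,$$
$$\|\mathbb E_j\zeta(\beta)-\Phi_j(\beta-\beta_\star)^{\mathcal A}\|\le C_0t^2.$$

**(C2)** $n_0=o(n)$. With probability at least $1-n^{-6}$, we have $\mathcal A_j=\mathcal A$ and
$$\|\breve\beta_j-\beta_\star\|+\|\widehat\Phi_j-\Phi_j\|+\|\widehat\Sigma_j-\Sigma_j\|\le\rho.$$

**(C3)** $N\rho^4\to0$, $\max(K,s)\le n$ and $\|\beta_\star\|\le n/2$.

Condition (C1) is a local smoothness requirement. Condition (C2) is a quantitative oracle property of the pilot, and is the only place where $p$ enters. The next theorem, which is standard, verifies both for a simple pilot.

Let $h=\lceil n/\log n\rceil$ and $n_0=2h$. On the first $h$ observations, minimize the empirical loss, keep the coordinates exceeding $1/\log n$ in absolute value, and refit on them. On the next $h$, compute the plug-in estimates of $\Phi_j,\Psi_j,\Sigma_j$.

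**Theorem 3.1.** *Suppose that the following hold with uniform constants.*

- *The vector $X$ and the variable $\mathcal L'(Y,X^\top\beta_\star)$ are sub-Gaussian, and $\mathcal L'(y,\cdot)$ is Lipschitz.*
- *The map $\beta\mapsto\mathbb E_j\{XX^\top\mathcal L''(Y,X^\top\beta)\}$ is Lipschitz in operator norm, and its smallest eigenvalue at $\beta_\star$ is bounded away from zero.*
- *$\Sigma_j\in\mathcal S$, $p=O(n^\nu)$ with $\nu<1$, and $\min_{d\in\mathcal A}|\beta_\star^{(d)}|\ge2/\log n$.*

*Then (C1) and (C2) hold for large $n$, with $\rho=O(\sqrt{s/n}\,\log^2n)$.*

This covers least squares, logistic regression, and the Huber loss with a bounded conditional error density. The requirement $N\rho^4\to0$ holds if $Ks^2\log^8n=o(n)$. For bounded $s$, this allows $K$ of order $N^{1/2}$ up to logarithms.

The next theorem concerns the global estimator. We set $\ell(\boldsymbol\Lambda)=0$.

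**Theorem 3.2.** *Under (C1)–(C3), the following hold uniformly over $k\ge1$ and all dictionaries.*

1. *The MSE satisfies*
$$\mathbb E\|\widehat\beta_{\rm PAVE}-\beta_\star\|^2\le\frac{1+o(1)}n\min_{\mathbf S\in\mathcal D\cup\{\boldsymbol\Lambda\}}r(\mathbf S)\left\{1+C\sqrt{\frac{1+\ell(\mathbf S)}{Kks}}\right\}.\tag{2}$$
*In particular, it is $O(s/N)$. If $Kks\to\infty$, it is at most $1+o(1)$ times the asymptotic MSE $r(\boldsymbol\Lambda)/n$ of WAVE.*
2. *$\mathbb P(\widehat\beta_{\rm PAVE}^{(d)}=0\text{ for all }d\notin\mathcal A)\ge1-n^{-5}$.*
3. *For all deterministic unit vectors $a\in\mathbb R^s$,*
$$\frac{\sqrt n\,a^\top(\widehat\beta_{\rm PAVE}-\beta_\star)^{\mathcal A}}{\{a^\top G(\widehat{\mathbf S})a\}^{1/2}}\to_dN(0,1).$$
*If $K\to\infty$, then $a^\top G(\widehat{\mathbf S})a$ may be replaced by $\sum_j\{a^\top\Omega_j(\widehat{\mathbf S})v_{j0}\}^2$.*

Theorem 3.2 compares PAVE with other weighted averages. An agent could instead send gradients, raw observations or any other function of its data, and the server could combine these nonlinearly. We cover all such protocols in the following model.

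**(C4)** The support is known, and agent $j$ observes $\mathbf X_j$ and $\mathbf y_j=\mathbf X_j\beta+\varepsilon_j$, with $\beta\in\mathbb R^s$ and $\varepsilon_j\sim N(0,I_n)$. All designs and noise vectors are independent. The matrix $\Sigma_j=n(\mathbf X_j^\top\mathbf X_j)^{-1}$ has an arbitrary law $\pi_j$ on $\mathcal S$.

In a *$B$-bit protocol*, all parties know the laws $\pi_j$ and share randomness $\omega$ independent of the data. Each agent sends its least-square estimate exactly and free of charge. It also sends a prefix-free string $M_j$, which may be any randomized function of its data and $\omega$, with expected length at most $B$ for every $\beta$. The server outputs any function $\widetilde\beta$ of the messages and $\omega$. Define
$$\operatorname{OPT}(B)=\inf_{\text{protocols}}\ \sup_\beta\ n\,\mathbb E\|\widetilde\beta-\beta\|^2,$$
where the expectation includes the designs.

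A *description of rate $B$* involves only the covariances. It consists of a variable $\omega$ independent of $\boldsymbol\Sigma$, and variables $T_j$ drawn separately from kernels given $(\Sigma_j,\omega)$, with $\mathrm I(\Sigma_j;T_j\mid\omega)\le B$ for each $j$. By Proposition 2.1, the best weighted average based on such a description has risk
$$R(B)=\inf_{\text{descriptions}}\mathbb E\operatorname{tr}\Big[\sum_j\{\mathbb E(\Sigma_j\mid T_j,\omega)\}^{-1}\Big]^{-1}.\tag{3}$$
This distortion–rate function lies between $s/K$ and $\kappa s/K$.

**Theorem 3.3.** *Under (C4), the following hold for all $K,s,n$ and $\pi_1,\dots,\pi_K$, with $C$ depending only on $\kappa$.*

1. *For every $B\ge0$ and integer $m\ge1$,*
$$\operatorname{OPT}(B)\ge R(B+Cms)-Cm^{-1/3}s/K.$$
2. *For every $B\ge s$,*
$$\left|\frac{\operatorname{OPT}(B)}{R(B)}-1\right|\le C\Big(\frac sB\Big)^{1/4}.$$

Result (2) gives the exact leading constant whenever $B/s\to\infty$. This includes the budget of WAVE, namely one extra vector sent with growing precision.

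Attaining (3) directly requires encoders designed for the laws $\pi_j$. Probes remove this requirement. Under (C4), we run PAVE with the least-square estimates, with $\widehat\Sigma_j=\Sigma_j$, and without the final projection.

**Corollary 3.1.** *For all laws $\pi_1,\dots,\pi_K$ on $\mathcal S$, all $k\ge1$ and all $B\ge0$, there is a dictionary with the following properties.*

1. *Under (C4), for every $\beta$,*
$$n\,\mathbb E\|\widehat\beta_{\rm PAVE}-\beta\|^2\le\Big\{1+Ck^{-1/5}+C\sqrt{B/(ks)}\Big\}\operatorname{OPT}(B).$$
2. *For a general loss, suppose the $P_j$ are drawn independently, $\Sigma_j\sim\pi_j$, and (C1)–(C3) hold uniformly over the draws. Then the same bound holds with an additional factor $1+o(1)$.*

Thus, for fixed $b$ and $\epsilon$, a fixed number of probes comes within a factor $1+\epsilon$ of every $bs$-bit protocol under (C4). This number depends only on $b,\epsilon,\kappa$.

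## 4. Examples

Put $\sigma=(\kappa+1)/2$ and $\gamma=(\kappa-1)/(\kappa+1)$.

**Example 1 (a strict gain at linear cost).** Let $s$ and $K$ be even. Let each $\Sigma_j$ be block diagonal with blocks $\sigma\begin{pmatrix}1&\pm\gamma\\ \pm\gamma&1\end{pmatrix}$, where each block takes each sign at half of the agents. Direct calculation gives
$$r(\boldsymbol\Lambda)=\sigma s/K,\qquad r(\boldsymbol\Sigma)=(1-\gamma^2)\sigma s/K.$$
Take all sign patterns as the dictionary, with $\ell=Ks/2$. By (2), PAVE is asymptotically within a factor $1+Ck^{-1/2}$ of WLSE. As $k$ grows, its gain over WAVE approaches $(\kappa+1)^2/(4\kappa)$, which is unbounded in $\kappa$.

**Example 2 (how many probes are needed).** Let $q$ be an even divisor of $s$, and let $q,K\to\infty$. Under (C4), let $\Sigma_j$ have independent, uniformly rotated $q\times q$ diagonal blocks. In each block, half of the eigenvalues are $1$ and half are $\kappa$.

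A $1$-Lipschitz function of a uniform rotation in dimension $q$ is sub-Gaussian with variance proxy $C/q$ (Meckes, 2019, Theorem 5.17). Applying this to each block gives
$$\log\mathbb E\exp\langle A,\Sigma_j-\sigma I\rangle\le C\|A\|_F^2/q.$$
For a description of rate $B$, put $S_j=\mathbb E(\Sigma_j\mid T_j,\omega)$. The Donsker–Varadhan inequality, applied given $(T_j,\omega)$ and optimized over $A$, yields $\mathbb E\|S_j-\sigma I\|_F^2\le CB/q$. Since $\operatorname{tr}S_j=\sigma s$, we have $\operatorname{tr}S_j^{-1}\le s/\sigma+\|S_j-\sigma I\|_F^2$. Jensen's inequality then gives
$$R(B)\ge\frac{s^2}{K(s/\sigma+CB/q)}.$$

If $B=o(sq)$, apply Theorem 3.3(1) with $m\to\infty$ and $m=o(q)$. No protocol improves asymptotically on $\sigma s/K$, the risk of the simple average.

Conversely, the block-diagonal part of $\mathcal S$ has a Frobenius $\epsilon\sqrt s$-net with at most $(3\kappa/\epsilon)^{sq}$ points. Use its $K$-fold product as the dictionary. If $k/q\to\infty$ and $\epsilon\to0$ slowly, then (A.2)–(A.4) below show that PAVE attains the WLSE risk $(1+o(1))(1-\gamma^2)\sigma s/K$. The transition therefore occurs at message length of order $sq$, which can lie anywhere between linear and quadratic.

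## 5. Concluding remarks

A few probes let the server improve on diagonal weights without asymptotic loss. In the Gaussian linear model they nearly match every message of substantially smaller length.

The results have limits. Minimizing (1) over a large dictionary may take exponential time. The dictionary in Corollary 3.1 depends on the laws $\pi_j$, although (2) shows that $2^{o(Kks)}$ dictionaries can be merged at no asymptotic cost. The lower bound is proved for the Gaussian linear model with independent covariances. For general losses we prove that the same risk is attained.

Finally, we have not optimized the range of $K$ in Theorem 3.2. In fixed dimension and with full matrices, Gu and Chen (2022) reach $K=o(n^2)$ by bias correction.

## Appendix: Proof of main theorems

**Proof of Proposition 2.1.** Write $\Omega_j=\Omega_j(\mathbf S)+D_j$ and $V=\sum_jS_j^{-1}$. Since $\sum_jD_j=0$ and $\Omega_j(\mathbf S)S_j=V^{-1}$, the cross terms vanish. Hence
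$$\sum_j\Omega_jS_j\Omega_j^\top=V^{-1}+\sum_jD_jS_jD_j^\top.\qquad\square$$

We record three elementary facts. For $\mathbf S\in\mathcal S^K$, Proposition 2.1 and $\Sigma_j\preceq\kappa S_j$ give
$$\|\Omega_j(\mathbf S)\|\le\kappa/K,\qquad I/K\preceq G(\mathbf S)\preceq\kappa^2I/K.\tag{A.1}$$
For a second tuple $\mathbf S'$ with $V'=\sum_j(S_j')^{-1}$, the identity $V^{-1}-V'^{-1}=V^{-1}(V'-V)V'^{-1}$ gives
$$|\operatorname{tr}V^{-1}-\operatorname{tr}V'^{-1}|+|r(\mathbf S)-r(\mathbf S')|\le\frac{C\sqrt s}{K^2}\sum_j\|S_j-S_j'\|_F.\tag{A.2}$$
Finally, suppose the $S_j$ are random and independent. With $A=(\mathbb EV)^{-1}$ and $\Delta=V-\mathbb EV$, we have $V^{-1}=A-A\Delta A+A\Delta V^{-1}\Delta A$ and $\mathbb E\|\Delta\|_F^2\le Ks$. Therefore
$$\mathbb E\operatorname{tr}V^{-1}\le\operatorname{tr}(\mathbb EV)^{-1}+\kappa^3s/K^2.\tag{A.3}$$

**Proof of Theorem 3.1.** The moment bounds in (C1) follow from Hölder's inequality and the Lipschitz property of $\mathcal L'$. The expansion of $\mathbb E_j\zeta$ follows by integrating the Lipschitz Hessian.

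For (C2) we use Bernstein's inequality for sub-exponential variables together with nets of the sphere (Vershynin, 2018, Chapters 2 and 4). Each event below fails with probability $O(n^{-7})$.

Consider the fit on either all $d=p$ coordinates or the $d=s$ coordinates in $\mathcal A$. Let $Q(v)$ be the empirical loss at $\beta_\star+v$ minus its first-order expansion at $\beta_\star$. Its summands lie in $[0,C(X_i^\top v)^2]$. For small $\delta$ and $\|v\|=\delta$, we have $\mathbb EQ(v)\ge4c\delta^2$. Hence $Q(v)\ge2c\delta^2$ except with probability $e^{-c'h}$.

The sample second-moment matrix of $X$ has norm at most $C$, so $Q$ is $C\delta$-Lipschitz on the ball of radius $\delta$. A net with $e^{Cd}$ points and the relation $d=o(h)$ give $Q\ge c\delta^2$ on the whole sphere.

The empirical gradient at $\beta_\star$ has norm at most $C\sqrt{(d+\log n)/h}$. Take $\delta$ to be a large multiple of this quantity. The loss on the sphere then exceeds the loss at $\beta_\star$, and convexity places all minimizers inside it. For $d=p$ we have $\delta=o(1/\log n)$, so thresholding recovers $\mathcal A$. For $d=s$ we obtain the bound on $\breve\beta_j$.

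Condition on $\breve\beta_j$. The means of $\widehat\Phi_j$ and $\widehat\Psi_j$ are within $C\|\breve\beta_j-\beta_\star\|$ of $\Phi_j$ and $\Psi_j$. Truncating $(\mathcal L')^2$ at $C\log n$ changes no observation, except with probability $O(n^{-7})$, and changes the mean by $O(1/n)$. Bernstein's inequality and a net now bound both sampling errors by
$$C\log n\sqrt{(s+\log n)/h}\le C\sqrt{s/n}\,\log^2n.$$
Inversion, multiplication and clipping preserve this order. $\square$

**Proof of Theorem 3.2.** Let $\mathcal E$ be the event that the bounds in (C2) hold for every agent. It depends only on the pilot samples, and $\mathbb P(\mathcal E^c)\le n^{-5}$. This proves result (2).

*Proof of result (1).* Condition on pilot samples in $\mathcal E$. Let $\widehat r(\mathbf S)$ be the first term of (1) and $\bar r(\mathbf S)$ its conditional mean. Since $\Sigma_j\succeq I$, we have $|\bar r/r-1|\le\rho$.

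The variable $\widehat r(\mathbf S)$ is a weighted sum of $Kks$ independent $\chi_1^2$ variables, with weights in $[0,\kappa^3/(K^2k)]$. The Euclidean norm of these weights is at most
$$\alpha=\kappa^3\sqrt{\frac s{K^3k}}=\frac sK\cdot\frac{\kappa^3}{\sqrt{Kks}}.$$
Lemma 1 of Laurent and Massart (2000) therefore gives $\mathbb P\{\bar r(\mathbf S)-\widehat r(\mathbf S)\ge2\alpha\sqrt t\}\le e^{-t}$. Let
$$\xi=\sup_{\mathbf S\in\mathcal D\cup\{\widehat{\boldsymbol\Lambda}\}}\big\{\bar r(\mathbf S)-\widehat r(\mathbf S)-2\alpha\sqrt{\ell(\mathbf S)}\big\}_+.$$
A union bound at the levels $t+\ell(\mathbf S)$ gives $\mathbb P(\xi>2\alpha\sqrt t)\le2e^{-t}$, so $\mathbb E\xi\le4\alpha$. By the definition of $\widehat{\mathbf S}$, every candidate satisfies $\bar r(\widehat{\mathbf S})\le\widehat r(\mathbf S)+2\alpha\sqrt{\ell(\mathbf S)}+\xi$. Averaging over the probes,
$$\mathbb E\,\bar r(\widehat{\mathbf S})\le\min_{\mathbf S\in\mathcal D\cup\{\widehat{\boldsymbol\Lambda}\}}\left\{\bar r(\mathbf S)+\frac{Cs}K\sqrt{\frac{1+\ell(\mathbf S)}{Kks}}\right\}.\tag{A.4}$$
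By (A.1) and (A.2), $r\ge s/K$ and $r(\widehat{\boldsymbol\Lambda})=(1+O(\rho))r(\boldsymbol\Lambda)$.

Now condition also on the probes. The weights are then fixed, and the observations used in step 2 are still independent. By (C1) and (C2), the conditional bias of $\widehat\beta_j$ is
$$(I-\widehat\Phi_j^{-1}\Phi_j)(\breve\beta_j-\beta_\star)^{\mathcal A}+O(\rho^2)=O(\rho^2).$$
Its conditional covariance is $\{\Sigma_j+O(\rho)\}/(n-n_0)$, with the error measured in operator norm.

By (A.1), the weighted average has bias $O(\rho^2)=o(N^{-1/2})$. Its covariance lies between $(1-o(1))G(\widehat{\mathbf S})/n$ and $(1+o(1))G(\widehat{\mathbf S})/n$. Projection cannot increase the error, and $\mathcal E^c$ contributes at most $4n^2n^{-5}=o(1/N)$. Together with (A.4), this proves (2).

*Proof of result (3).* Under the same conditioning, the centered contrast is a sum of $K(n-n_0)$ independent variables. Each has third absolute moment at most $CN^{-3}$, and the total variance is at least $c/N$. The Berry–Esseen error is thus $O(N^{-1/2})$. The bias is $o(N^{-1/2})$, and the projection is inactive with probability tending to one. This gives the normal limit.

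The probes $v_{j0}$ are not used to choose $\widehat{\mathbf S}$. Given the pilots and the other probes, the proposed variance estimate has mean $(1+O(\rho))a^\top G(\widehat{\mathbf S})a\ge c/K$ and variance $O(K^{-3})$. It is therefore ratio-consistent when $K\to\infty$. $\square$

**Proof of Theorem 3.3.** We prove result (1) in four steps and then deduce result (2).

Fix a $B$-bit protocol with finite risk, and give $\theta=\sqrt n\beta$ the prior $N(0,mI)$. The rescaled least-square estimates are $\eta_j=\theta+x_j$, where $x_j\mid\Sigma_j\sim N(0,\Sigma_j)$. Put $H_j=\Sigma_j^{-1}$. By sufficiency, $M_j$ is drawn from a kernel given $(\eta_j,\Sigma_j,\omega)$ that does not involve $\theta$. It suffices to bound the Bayes risk of $\widetilde\theta=\sqrt n\widetilde\beta$ from below.

*Step 1: after conditioning, each agent's score is nearly linear.* Fix an agent and drop its index. Given $(\eta,\Sigma,M,\omega)$, the vector $x$ is $N(\mu,\Gamma)$, where
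$$\Gamma=(H+I/m)^{-1},\qquad\mu=\Gamma\eta/m.$$
Since $\Sigma-\Gamma=\Sigma\Gamma/m$ and $\mathbb E\|\eta\|^2\le(m+\kappa)s$,
$$I/2\preceq\Gamma\preceq\kappa I,\qquad\|\Sigma-\Gamma\|_{L^2}+\|\mu\|_{L^2}\le C\sqrt{s/m}.\tag{A.5}$$

Given $(\eta,\Sigma)$, draw $u^1,\dots,u^m$ independently from $N(\mu,\Gamma-I/4)$, using fresh randomness. The matrices
$$S^l=\mathbb E(\Sigma\mid\omega,\eta,M,u^1,\dots,u^l),\qquad 0\le l\le m,$$
form a martingale. Its squared $L^2$ increments sum to at most $\kappa^2s$. Fix a deterministic $l<m$ with $\|S^{l+1}-S^l\|_{L^2}\le\kappa\sqrt{s/m}$, and put
$$U=(u^1,\dots,u^l),\quad\mathcal F=\sigma(\omega,\eta,M,U),\quad S=S^l,\quad W=S^{-1},$$
$$f=\mathbb E(Hx\mid\mathcal F,\theta),\qquad g=f-\theta/m,\qquad S'=\mathbb E(\Sigma\mid\mathcal F,\theta).$$
We claim that
$$\|f-Wx\|_{L^2}+\|g-Wx\|_{L^2}+\|S'-S\|_{L^2}\le C\sqrt{s/m}.\tag{A.6}$$

The claim concerns only the joint law of this agent's variables. We may therefore realize $x=u+z/2$ and $\theta=\eta-x$, where $u=u^{l+1}$ and $z\sim N(0,I)$ is independent of $(\mathcal F,\Sigma,u)$. Conditioning on $(\mathcal F,\theta)$ is the same as conditioning on $(\mathcal F,x)$.

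Since $S^{l+1}=\mathbb E(\Sigma\mid\mathcal F,u,z)$, we have $S'-S=\mathbb E(S^{l+1}-S\mid\mathcal F,x)$. This bounds the last term of (A.6).

Gaussian conditioning gives
$$2\,\mathbb E(z\mid\mathcal F,\Sigma,x)=\Gamma^{-1}(x-\mu)=Hx-\theta/m,$$
so $g=2\,\mathbb E(z\mid\mathcal F,x)$.

Let $\varphi$ be a bounded $(\mathcal F,x)$-measurable vector. Write $\mathbb E_z$ for the average over $z$ alone. The function $u\mapsto\mathbb E_z\varphi(u+z/2)$ is smooth, with Jacobian $J=2\mathbb E_z(\varphi z^\top)$. The matrix $J$ is $(\mathcal F,u)$-measurable. Bessel's inequality, applied to each coordinate of $\varphi$, gives $\|J\|_{L^2}\le2\|\varphi\|_{L^2}$.

Gaussian integration by parts in $u$, the formula for $J$, and the formula for $g$ give, respectively,
$$\mathbb E\varphi^\top(u-\mu)=\mathbb E\langle\Gamma-I/4,J\rangle,\qquad\mathbb E\varphi^\top z/2=\mathbb E\langle I/4,J\rangle,\qquad\mathbb E\varphi^\top Sg=\mathbb E\langle S,J\rangle.$$
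Also $\mathbb E\langle\Sigma,J\rangle=\mathbb E\langle S^{l+1},J\rangle$. Consequently
$$\mathbb E\varphi^\top(x-Sg)=\mathbb E\varphi^\top\mu+\mathbb E\langle\Gamma-\Sigma,J\rangle+\mathbb E\langle S^{l+1}-S,J\rangle\le C\sqrt{s/m}\,\|\varphi\|_{L^2}.$$
Bounded vectors are dense in $L^2(\mathcal F,x)$, so $\|x-Sg\|_{L^2}\le C\sqrt{s/m}$. Since $\|W\|\le1$ and $\|\theta/m\|_{L^2}=\sqrt{s/m}$, the claim (A.6) follows.

*Step 2: the protocol yields descriptions.* Carry out Step 1 separately for every agent, and put $T_j=(\eta_j,U_j,M_j)$.

The information $\mathrm I(\Sigma_j;\eta_j,U_j\mid\omega,\theta)$ is at most the expected relative entropy of the law of $(x_j,U_j)$, given $(\Sigma_j,\omega,\theta)$, with respect to the standard Gaussian law. By the chain rule this is a sum of at most $m$ Gaussian relative entropies in dimension $s$. The covariances have eigenvalues in $[1/4,\kappa]$, and the means have expected squared norm at most $Cs$ by (A.5). Each term is therefore at most $Cs$.

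The entropy of $M_j$ given $\omega$ is at most its expected length. Hence
$$\mathrm I(\Sigma_j;T_j\mid\omega,\theta)\le B+Cms=:B'.$$

This gives two descriptions of rate $B'$. In the first, the shared variable is $(\omega,\theta)$, and agent $j$ simulates $T_j$ from it and $\Sigma_j$. In the second, the shared variable contains $\omega$ and independent copies $\theta_1,\dots,\theta_K$ of $\theta$, and agent $j$ uses $\theta_j$. In both, the conditional mean of $\Sigma_j$ is the corresponding $S_j'$.

By (A.2) and (A.6), replacing each $S_j'$ by $S_j$ changes the objective in (3) by at most $Cs/(K\sqrt m)$. Put $V=\sum_jW_j$. The first description gives
$$R(B')\le\mathbb E\operatorname{tr}V^{-1}+\frac{Cs}{K\sqrt m}.\tag{A.7}$$
In the second description, the $W_j$ are independent given $\omega$, and their individual conditional laws are unchanged. Applying (A.3) given $\omega$ yields
$$R(B')\le\mathbb E\operatorname{tr}\{\mathbb E(V\mid\omega)\}^{-1}+\frac{Cs}{K\sqrt m}+\frac{Cs}{K^2}.\tag{A.8}$$

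*Step 3: a van Trees identity.* Return to the original experiment. Let $\mathcal F_{\rm all}=\bigvee_j\mathcal F_j$ and $F=\sum_jf_j-\theta/m$.

Given $(\theta,\omega)$, the agents are independent and each $f_j$ has mean zero. Moreover, $\mathbb E\|f_j\|^2\le\mathbb E\operatorname{tr}H_j\le s$. It follows that
$$F=\mathbb E\Big(\sum_jH_jx_j-\theta/m\Bigm|\mathcal F_{\rm all},\theta\Big),\qquad\mathbb E\|F\|^2\le(K+1)s.$$

Given $\mathcal F_{\rm all}$ and $\boldsymbol\Sigma$, the parameter $\theta$ is Gaussian with precision $P=\sum_jH_j+I/m$ and some mean $\bar\theta$. Also $\sum_jH_jx_j-\theta/m=-P(\theta-\bar\theta)$. Thus every square-integrable vector $\vartheta$ and bounded matrix $A$, both $\mathcal F_{\rm all}$-measurable, satisfy
$$\mathbb E(\vartheta-\theta)^\top AF=\mathbb E(\theta-\bar\theta)^\top AP(\theta-\bar\theta)=\mathbb E\operatorname{tr}A.\tag{A.9}$$
The same argument for agent $j$ alone, with $\vartheta=\eta_j$, gives
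$$\mathbb E\,x_j^\top Ag_j=\mathbb E\operatorname{tr}A\quad\text{for bounded }\mathcal F_j\text{-measurable }A.\tag{A.10}$$
Expanding $\mathbb E\|\widetilde\theta-\theta-AF\|^2\ge0$ and using (A.9), we obtain
$$\mathbb E\|\widetilde\theta-\theta\|^2\ge2\,\mathbb E\operatorname{tr}A-\mathbb E\|AF\|^2.\tag{A.11}$$

*Step 4: the choice of $A$.* Both choices below satisfy $\|A\|\le\kappa/K$.

Suppose first that $K\le m^{1/3}$, and take $A=V^{-1}$. Apply (A.9) with $\vartheta=A\sum_jW_j\eta_j$, for which $\vartheta-\theta=A\sum_jW_jx_j$. By (A.6), $\|F-\sum_jW_jx_j\|_{L^2}\le CK\sqrt{s/m}$. Hence
$$\mathbb E\|AF\|^2=\mathbb E\operatorname{tr}A+\mathbb E\Big(F-\sum_jW_jx_j\Big)^\top A^2F\le\mathbb E\operatorname{tr}A+\frac{Cs}K\sqrt{\frac Km}.$$
Since $\sqrt{K/m}\le m^{-1/3}$, result (1) follows from (A.7) and (A.11).

Suppose next that $K>m^{1/3}$, and take $A=\{\mathbb E(V\mid\omega)\}^{-1}$. This matrix depends only on $\omega$, so the cross terms vanish:
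$$\mathbb E\|AF\|^2=\sum_j\mathbb E\|Af_j\|^2+\mathbb E\|A\theta/m\|^2.$$
The last term is at most $Cs/(K^2m)$. By (A.6), and (A.10) with the matrix $W_jA^2$,
$$\mathbb E\|Af_j\|^2\le\mathbb E\,x_j^\top W_jA^2g_j+\frac{Cs}{K^2\sqrt m}=\mathbb E\operatorname{tr}(W_jA^2)+\frac{Cs}{K^2\sqrt m}.$$
Since $\mathbb E\operatorname{tr}(VA^2)=\mathbb E\operatorname{tr}A$, summation gives $\mathbb E\|AF\|^2\le\mathbb E\operatorname{tr}A+Cs/(K\sqrt m)$. Result (1) now follows from (A.8), (A.11) and $1/K<m^{-1/3}$.

*Proof of result (2).* The function $R$ is nonincreasing. It is also convex, because a shared coin can choose between two descriptions. Since $R(0)\le\kappa R(B)$, convexity gives
$$|R(B_1)-R(B)|\le\kappa R(B)\,|B_1-B|/B\qquad(B>0,\ B_1\ge0).\tag{A.12}$$
The lower bound follows from result (1) with $m=\lceil(B/s)^{3/4}\rceil$.

For the upper bound we use the strong functional representation lemma of Li and El Gamal (2018, Theorem 1, in its conditional form). It states that there is a variable $Z_j$, independent of $(\Sigma_j,\omega)$, such that $T_j$ can be realized as a function of $(\Sigma_j,\omega,Z_j)$. Given $(\omega,Z_j)$, this function takes countably many values. If the description has rate $B_1$, these values have a prefix code whose overall expected length is at most
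$$B_1+\log_2(B_1+1)+5.\tag{A.13}$$

Take independent $Z_j$ as additional shared randomness, and let $B_1=B-\log_2(B+1)-5$. The agents send their codewords, and the server uses the weights of Proposition 2.1. This gives $\operatorname{OPT}(B)\le R(B_1)$. If $B_1<0$, empty messages give $\operatorname{OPT}(B)\le R(0)$ instead. In either case (A.12) bounds the relative excess by $C\log(2B)/B\le C(s/B)^{1/4}$. $\square$

**Proof of Corollary 3.1.** Let $m=\lceil k^{3/5}\rceil$ and $B'=B+Cms$, as in Theorem 3.3(1). Choose a description of rate $B'$ whose objective in (3) is at most $R(B')+k^{-1/5}s/K$, and encode it as in (A.13).

For each value of $(\omega,Z_1,\dots,Z_K)$, form a dictionary from all possible tuples $\mathbf S=(\mathbb E(\Sigma_j\mid T_j,\omega))_j$. Let $\ell(\mathbf S)$ be the smallest total length of $K$ codewords that produce $\mathbf S$. Kraft's inequality shows that these lengths are admissible.

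The tuple produced by the description has $\mathbb E\ell(\mathbf S)\le CKB'$. By Proposition 2.1, $\mathbb Er(\mathbf S)$ equals the objective in (3). Jensen's inequality therefore gives
$$\mathbb E\min_{\mathbf S\in\mathcal D}\left\{r(\mathbf S)+\frac{Cs}K\sqrt{\frac{1+\ell(\mathbf S)}{Kks}}\right\}\le R(B')+\frac{Cs}K\left(k^{-1/5}+\sqrt{\frac B{ks}}\right).$$
The dictionary is independent of $\boldsymbol\Sigma$, so some fixed realization of it satisfies the same inequality. We use that realization.

Theorem 3.3(1) gives $R(B')\le\operatorname{OPT}(B)+Ck^{-1/5}s/K$. Letting $m\to\infty$ in that theorem also gives $\operatorname{OPT}(B)\ge s/K$.

Under (C4), the selected weights are independent of the noise given the designs. Hence $n\mathbb E\|\widehat\beta_{\rm PAVE}-\beta\|^2=\mathbb Er(\widehat{\mathbf S})$, and (A.4) holds with $\bar r=r$. This proves result (1). Result (2) follows by averaging (2) over the $P_j$ and using (A.1). $\square$
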